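# Near-optimal $\mathcal H_2$ model reduction of port-Hamiltonian systems by doubling the reduced order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy a reduced model must give up in order to remain port-Hamiltonian. For every asymptotically stable linear port-Hamiltonian system and every $r$, we show that the optimal $\mathcal H_2$ error over port-Hamiltonian models of order $2r$ is at most $7$ times the optimal error over all models of order $r$. The constant does not depend on the full order, the reduced order or the number of ports, and no passivity margin is assumed. The structured model is built from any asymptotically stable unstructured approximation by convex minimization over two symmetric $r\times r$ matrices. The order $2r$ is sharp. With $2r-1$ states no constant works for systems with $2r$ ports, and with $2r-2$ states none works for a single port. The constant can be brought arbitrarily close to $1$ at a larger fixed multiple of $r$. The bound with constant $7$ also holds for passive systems with feedthrough.

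## 1. Introduction

Port-Hamiltonian models record how a physical system stores, dissipates and exchanges energy. They are passive, and they remain so under power-preserving interconnection. A reduced model that replaces one component of a network should therefore be port-Hamiltonian too. The most accurate reduction methods, such as the Iterative Rational Krylov Algorithm (IRKA) [10], do not respect this requirement.

Gugercin, Polyuga, Beattie and van der Schaft [11] showed that tangential interpolation can preserve port-Hamiltonian structure. Tangential directions let them avoid multiplying the reduced order by the number of ports. Their algorithm IRKA-PH meets one of the three sets of $\mathcal H_2$-optimality conditions and gives up the other two for the sake of structure. They singled out best $\mathcal H_2$ approximation by port-Hamiltonian models as the problem one would really like to solve.

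That problem has since been approached by local optimization [17] and through its first-order conditions [13]. Other passivity-preserving methods interpolate at spectral zeros [2,19] or use balancing, with error bounds in terms of method-specific characteristic values [5]. Breiten and Unger [6] bound the $\mathcal H_2$ error by the error in a spectral factor, and they observe numerically that their models can come close to unstructured $\mathcal H_2$-optimal ones. These results do not bound the structured error by a multiple of the optimal unstructured error.

A second line of work first computes an unstructured model and then makes it passive. Usually the poles are kept, which leads to a convex problem [7,14]. The closest predecessor of the present paper is Knockaert [12], who adds states by applying a rational approximation of $\max(x,0)$ to the Hermitian part of the frequency response. His bounds are uniform in frequency, and the construction generally changes the feedthrough term, so it gives no $\mathcal H_2$ bound.

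Our goal is to compare the two optimal errors. Let $e_r(G)$ be the infimum of the $\mathcal H_2$ error over all models of order at most $r$, and let $e^{\rm pH}_r(G)$ be the infimum over port-Hamiltonian ones. We prove that every asymptotically stable linear port-Hamiltonian system $G$ satisfies

$$
e^{\rm pH}_{2r}(G)\le 7\,e_r(G)\qquad\text{for all } r\ge 1. \tag{1}
$$

We also prove that no constant makes (1) true for all such systems with $2r-1$ in place of $2r$.

The construction starts from an unstructured model of order $r$. Any ordered pair of Lyapunov matrices for that model defines a correction of order $r$ which makes it port-Hamiltonian. We minimize a convex upper bound on the norm of the correction. The stationarity conditions then yield an input that extracts energy from the unstructured model, and this input shows that no correction of any order can be much smaller.

Section 2 fixes notation. Section 3 constructs the correction and bounds its norm. Section 4 presents the algorithm and proves (1) and its extensions. The examples in Section 5 show that the order is sharp.

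## 2. Port-Hamiltonian systems and $\mathcal H_2$ approximation

All state-space matrices are real. A port-Hamiltonian system with $m$ ports has the form

$$
\dot z=(J-R)Qz+\hat Bu,\qquad y=\hat B^TQz, \tag{2}
$$

with $J=-J^T$, $R=R^T\succeq0$, $Q=Q^T\succ0$ and $u(t),y(t)\in\mathbb R^m$. We identify a system with its transfer function and count the zero function as a port-Hamiltonian system of order zero.

For matrix functions on the imaginary axis, put

$$
\langle F,G\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{Re}\operatorname{tr}\big(F(i\omega)^*G(i\omega)\big)\,d\omega,\qquad \|F\|^2=\langle F,F\rangle .
$$

Let $\mathcal H_2$ be the space of Laplace transforms of real, square-integrable $m\times m$ functions on $(0,\infty)$. For $F,G\in\mathcal H_2$ we have $\langle F^*,G\rangle=0$, and hence $\|F+F^*\|=\sqrt2\,\|F\|$.

The positive real functions form the closed convex cone

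$$
\mathcal P=\{G\in\mathcal H_2:\ G(i\omega)+G(i\omega)^*\succeq0\ \text{for almost every }\omega\}.
$$

By the positive real lemma, a rational $G\in\mathcal H_2$ lies in $\mathcal P$ if and only if it has a realization (2), and this realization can be taken minimal; see [1] and [6, Theorem 2.3].

The map $F\mapsto F+F^*$ takes $\mathcal H_2$ onto the square-integrable Hermitian functions $\Phi$ with $\Phi(-i\omega)=\overline{\Phi(i\omega)}$. The distance to passivity is therefore

$$
d(F):=\min_{G\in\mathcal P}\|G-F\|=\tfrac1{\sqrt2}\,\big\|(F+F^*)_-\big\|, \tag{3}
$$

where $(\cdot)_-$ is the pointwise negative part. The nearest element of $\mathcal P$ is in general not rational.

Let $\mathcal M(r)$ be the set of rational functions in $\mathcal H_2$ of McMillan degree at most $r$, and let $\mathcal{PH}(r)=\mathcal M(r)\cap\mathcal P$. The errors in (1) are

$$
e_r(G)=\inf_{F\in\mathcal M(r)}\|G-F\|,\qquad e^{\rm pH}_r(G)=\inf_{H\in\mathcal{PH}(r)}\|G-H\|.
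$$

We need only $G\in\mathcal P$, so the full system may be infinite-dimensional.

## 3. A port-Hamiltonian model from two Lyapunov matrices

From now on, $F(s)=C(sI-A)^{-1}B$ denotes an unstructured reduced model with $m$ inputs and $m$ outputs, where $A\in\mathbb R^{r\times r}$ is Hurwitz.

### 3.1 The construction

A port-Hamiltonian form for this realization would require a matrix $P\succ0$ with $A^TP+PA\preceq0$ and $B^TP=C$. We use two symmetric matrices $P_-$ and $P_+$, and allow each to violate the equality. Put

$$
\Lambda_\pm=-(A^TP_\pm+P_\pm A),\qquad X=P_+-P_-,\qquad E_\pm=B^TP_\pm-C .
$$

We call the pair *admissible* if $\Lambda_-$, $\Lambda_+$ and $X$ are positive definite. Then $P_\pm\succ0$, since $A$ is Hurwitz. The admissible pairs form an open convex cone, which contains $(P,2P)$ whenever $A^TP+PA\prec0$. Define

$$
\Delta=\tfrac12(\Lambda_-+\Lambda_+),\qquad Y=XA-\Lambda_-,\qquad K(s)=E_-(sX-Y)^{-1}E_+^T . \tag{4}
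$$

Since $XA+A^TX=\Lambda_--\Lambda_+$, we have $Y+Y^T=-2\Delta$.

**Theorem 1.** *For every admissible pair, $F+K$ is an asymptotically stable port-Hamiltonian system of order at most $2r$. It has the realization (2) with*

$$
Q=\begin{bmatrix}P_-&0\\0&X\end{bmatrix},\qquad
Q(J-R)Q=\begin{bmatrix}P_-A&0\\ \Lambda_-&Y\end{bmatrix},\qquad
Q\hat B=\begin{bmatrix}P_-B\\-E_-^T\end{bmatrix}. \tag{5}
$$

**Proof.** The symmetric part of the middle equation gives

$$
2QRQ=\begin{bmatrix}\Lambda_-&-\Lambda_-\\-\Lambda_-&\Lambda_-+\Lambda_+\end{bmatrix}\succ0 .
$$

Thus $Q,R\succ0$, and the system is port-Hamiltonian and asymptotically stable. With $z=(x,\eta)$, its equations are

$$
\dot x=Ax+Bu,\qquad X\dot\eta=\Lambda_-x+Y\eta-E_-^Tu,\qquad y=B^TP_-x-E_-\eta .
$$

Put $\xi=x-\eta$. Since $XB+E_-^T=E_+^T$, we obtain $X\dot\xi=Y\xi+E_+^Tu$ and $y=Cx+E_-\xi$. The transfer function is therefore $F+K$. $\square$

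**Remark 1.** One may view $K$ as a compensator placed in parallel with $F$. Describing the Lyapunov function of a plant and a full-order compensator by two matrices is standard in LMI-based controller design [9,18]. The difficulty here is to choose the pair so that $K$ is nearly as small as any passivating correction of any order.

### 3.2 A convex bound on the correction

For $E\in\mathbb R^{m\times r}$ and $X,\Delta\succ0$, define

$$
\rho(E,X,\Delta)=\max_{S=S^T}\big\{2\operatorname{tr}(ESE^T)-2\operatorname{tr}(SXS\Delta)\big\}. \tag{6}
$$

The form $\operatorname{tr}(SXS\Delta)=\|X^{1/2}S\Delta^{1/2}\|_{\rm F}^2$ is positive definite. The maximizer is thus the unique solution of

$$
XS\Delta+\Delta SX=E^TE, \tag{7}
$$

and at this solution

$$
\rho=\operatorname{tr}(ESE^T)=2\operatorname{tr}(SXS\Delta). \tag{8}
$$

Equation (7) is a Gramian equation, so $\rho=\|E(sX+\Delta)^{-1}E^T\|^2$. In particular, $\rho$ is homogeneous of degree four in $E$. Optimizing over scalar multiples of $S$ in (6) gives

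$$
\big(\operatorname{tr}ESE^T\big)^2\le2\rho(E,X,\Delta)\operatorname{tr}(SXS\Delta)\qquad\text{for every }S=S^T. \tag{9}
$$

**Lemma 2.** *Let $X,\Delta\succ0$.*

*(a) If $Y+Y^T=-2\Delta$, then $X^{-1}Y$ is Hurwitz and*

$$
\|E_1(sX-Y)^{-1}E_2^T\|^4\le\rho(E_1,X,\Delta)\,\rho(E_2,X,\Delta).
$$

*(b) Let $S$ solve (7). If $X',\Delta'\succ0$ satisfy $X'\succeq SXS$ and $\Delta'\succeq S\Delta S$, then*

$$
\rho(ES,X',\Delta')\le\rho(E,X,\Delta).
$$

*(c) The function $\rho$ is smooth and jointly convex. With $S$ as in (7),*

$$
d\rho=4\operatorname{tr}(ES\,dE^T)-2\operatorname{tr}(S\Delta S\,dX)-2\operatorname{tr}(SXS\,d\Delta).
$$

**Proof.** (a) The matrix $X$ is a strict Lyapunov matrix for $X^{-1}Y$. Write $\rho_j=\rho(E_j,X,\Delta)$, and let $S$ be the Gramian defined by

$$
YSX+XSY^T+E_2^TE_2=0 .
$$

The squared norm in question is $\operatorname{tr}(E_1SE_1^T)$. Multiplying the Gramian equation by $S$ and taking traces gives $\operatorname{tr}(E_2SE_2^T)=2\operatorname{tr}(SXS\Delta)$. By (9) for $E_2$, it follows that $2\operatorname{tr}(SXS\Delta)\le\rho_2$. By (9) for $E_1$, we get $(\operatorname{tr}E_1SE_1^T)^2\le\rho_1\rho_2$.

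(b) Let $S'$ be symmetric and put $S''=SS'S$. Then

$$
\operatorname{tr}(S'X'S'\Delta')\ge\operatorname{tr}\big(S'(SXS)S'(S\Delta S)\big)=\operatorname{tr}(S''XS''\Delta).
$$

Also $(ES)S'(ES)^T=ES''E^T$. Hence the objective in (6) for $(ES,X',\Delta')$ at $S'$ is at most the objective for $(E,X,\Delta)$ at $S''$.

(c) The solution of (7) depends smoothly on the data. Since it is a stationary point in (6), we may differentiate (6) with $S$ held fixed. This gives the formula.

For convexity, let $\mathcal S$ be the cone of finite sums $\Psi(s)=\sum_jv_jv_j^T/(s+t_j)$ with $v_j\in\mathbb R^m$ and $t_j>0$. Simultaneous diagonalization of $X$ and $\Delta$ shows that $K_0(s)=E(sX+\Delta)^{-1}E^T$ lies in $\mathcal S$. Therefore

$$
\sqrt\rho=\sup_{\Psi\in\mathcal S,\ \|\Psi\|\le1}\langle K_0,\Psi\rangle,\qquad
\langle K_0,\Psi\rangle=\sum_jv_j^TE(t_jX+\Delta)^{-1}E^Tv_j .
$$

The function $(w,M)\mapsto w^TM^{-1}w$ is jointly convex for $M\succ0$ [4, Section 3.1.7]. Thus $\sqrt\rho$ is convex and nonnegative, and $\rho$ is convex. $\square$

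Part (a) uses a familiar principle: adding a skew part to a positive operator can only lower the quadratic form of its inverse. The same principle underlies variance reduction by nonreversible dynamics [8]. Part (b) will let us use the same function $\rho$ on the dual side of the minimization.

For an admissible pair, put

$$
\rho_\pm=\rho(E_\pm,X,\Delta),\qquad \beta=\Big(\frac{\rho_-+\rho_+}2\Big)^{1/2}.
$$

Theorem 1 and Lemma 2(a) give

$$
d(F)\le\|K\|\le\beta . \tag{10}
$$

## 4. Near-optimal $\mathcal H_2$ reduction

### 4.1 The algorithm

For $\tau>0$, consider the following function of an admissible pair:

$$
\varphi_\tau(P_-,P_+)=\rho_-+\rho_+-\tau\big(\log\det\Lambda_-+\log\det\Lambda_++\log\det X\big). \tag{11}
$$

It is convex by Lemma 2(c), because $E_\pm$, $\Lambda_\pm$, $X$ and $\Delta$ are affine in $(P_-,P_+)$.

**Algorithm 1 (port-Hamiltonian reduction by doubling).**

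1. Compute an asymptotically stable approximation $F$ of the full system by any method. Take a minimal realization $(A,B,C)$, of order $r$.
2. If $F\in\mathcal P$, return $H=F$. Otherwise choose any $\tau>0$.
3. Minimize $\varphi_\tau$ over the admissible pairs and evaluate $\beta$ at the minimizer.
4. If $\tau>\beta^2/(40r)$, halve $\tau$ and go to Step 3.
5. Return $H=F+K$ in the form (5).

The analysis rests on the following property of the minimizers.

**Theorem 3.** *Let $A$ be Hurwitz, let $(A,B)$ be controllable, and let $\tau>0$. Then $\varphi_\tau$ attains its minimum. For each minimizer there is $Z\in\mathcal M(2r)$ such that*

$$
\|Z\|\le(8+4\sqrt2)\,\beta \tag{12}
$$

*and*

$$
\langle G-F,Z\rangle\ge2\beta^2-\tfrac32r\tau\qquad\text{for every }G\in\mathcal P. \tag{13}
$$

**Proof.** *Step 1: existence.* Below, $c_1,c_2,c_3$ are positive constants depending on $(A,B,C)$. Let $W_c\succ0$ be the controllability Gramian of $(A,B)$. Since $P_\pm=\int_0^\infty e^{A^Tt}\Lambda_\pm e^{At}\,dt$, we have

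$$
\operatorname{tr}(\Lambda_\pm W_c)=\operatorname{tr}(B^TP_\pm B)=\operatorname{tr}\big((E_\pm+C)B\big). \tag{14}
$$

As $\Lambda_\pm\succ0$, this gives $\|P_\pm\|_{\rm F}\le c_1(1+\|E_\pm\|_{\rm F})$.

Put $p=\|P_-\|_{\rm F}+\|P_+\|_{\rm F}$, so that $\operatorname{tr}(X\Delta)\le c_2p^2$. Taking $S=I$ in (9) gives $\rho_\pm\ge\|E_\pm\|_{\rm F}^4/(2c_2p^2)$. Hence $\rho_-+\rho_+\ge c_3p^2$ for large $p$.

The sum of the log-determinants is bounded above by a multiple of $\log p$ for large $p$, so the sublevel sets of $\varphi_\tau$ are bounded. On a bounded set, $\varphi_\tau\to\infty$ at the boundary of the admissible cone. A minimizer therefore exists.

*Step 2: stationarity.* At a minimizer, let $S_\pm$ solve (7) with $E=E_\pm$. Define

$$
\tilde X=S_-XS_-+S_+XS_+,\qquad \tilde\Delta=S_-\Delta S_-+S_+\Delta S_+,
$$

$$
N_\pm=2E_\pm S_\pm,\qquad \Pi_\pm=\tilde X+\tau\Lambda_\pm^{-1},\qquad U=2\tilde\Delta+\tau X^{-1}. \tag{15}
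$$

The matrices $\Pi_\pm$ and $U$ are positive definite. By Lemma 2(c),

$$
d\varphi_\tau=\sum_\pm\big[2\operatorname{tr}(N_\pm\,dE_\pm^T)-\operatorname{tr}(\Pi_\pm\,d\Lambda_\pm)\big]-\operatorname{tr}(U\,dX). \tag{16}
$$

Here $dE_\pm=B^TdP_\pm$, $d\Lambda_\pm=-(A^TdP_\pm+dP_\pm A)$ and $dX=dP_+-dP_-$. Since (16) vanishes for all symmetric $dP_\pm$,

$$
A\Pi_\pm+\Pi_\pm A^T+BN_\pm+N_\pm^TB^T=\pm U. \tag{17}
$$

Now take $dP_\pm=P_\pm$ in (16), so that $dE_\pm=E_\pm+C$. By (8),

$$
\sum_\pm\operatorname{tr}(N_\pm E_\pm^T)=4\beta^2,\qquad \operatorname{tr}(\tilde X\Delta)=\operatorname{tr}(\tilde\Delta X)=\beta^2 .
$$

We obtain $8\beta^2+2\operatorname{tr}((N_-+N_+)C^T)-4\beta^2-3r\tau=0$, that is,

$$
\operatorname{tr}\big((N_-+N_+)C^T\big)=-2\beta^2+\tfrac32r\tau. \tag{18}
$$

*Step 3: an input that extracts energy.* Put $A_\pm=A+BN_\pm\Pi_\pm^{-1}$. Equation (17) reads

$$
A_\pm\Pi_\pm+\Pi_\pm A_\pm^T=\pm U, \tag{19}
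$$

so $A_-$ and $-A_+$ are Hurwitz. Define signals with $r$ columns by

$$
x(t)=\begin{cases}e^{A_+t}U^{1/2},&t<0,\\ e^{A_-t}U^{1/2},&t\ge0,\end{cases}
\qquad
u(t)=\begin{cases}N_+\Pi_+^{-1}x(t),&t<0,\\ N_-\Pi_-^{-1}x(t),&t\ge0.\end{cases}
$$

The state $x$ is continuous, decays exponentially in both directions, and satisfies $\dot x=Ax+Bu$. The Fourier transforms therefore satisfy $C\hat x=F\hat u$.

By (19), $\int_{-\infty}^0xx^T\,dt=\Pi_+$ and $\int_0^\infty xx^T\,dt=\Pi_-$. Hence $\int_{\mathbb R}ux^T\,dt=N_-+N_+$, and Plancherel's theorem gives

$$
\langle F,\hat u\hat u^*\rangle=\int_{\mathbb R}\operatorname{tr}(u^TCx)\,dt=\operatorname{tr}\big((N_-+N_+)C^T\big). \tag{20}
$$

For $G\in\mathcal P$, on the other hand,

$$
\langle G,\hat u\hat u^*\rangle=\frac1{4\pi}\int_{\mathbb R}\operatorname{tr}\big(\hat u^*(G+G^*)\hat u\big)\,d\omega\ge0. \tag{21}
$$

*Step 4: the spectral density of the input.* Let

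$$
M_-(s)=s\Pi_--A_-\Pi_-,\qquad M_+(s)=s\Pi_++\Pi_+A_+^T .
$$

Both inverses are stable and strictly proper. By (19), $M_\pm+M_\pm^*=U$ on the imaginary axis. Integration over the two half-lines gives $\hat u=\hat u_-+\hat u_+$, where

$$
\hat u_-=N_-M_-^{-1}U^{1/2},\qquad \hat u_+=N_+M_+^{-*}U^{1/2}.
$$

Define

$$
Z_\pm=N_\pm M_\pm^{-1}N_\pm^T,\qquad Z_0=\hat u_-\hat u_+^*=N_-M_-^{-1}UM_+^{-1}N_+^T .
$$

The identity $M_\pm+M_\pm^*=U$ gives $\hat u_\pm\hat u_\pm^*=Z_\pm+Z_\pm^*$. Thus $\hat u\hat u^*=Z+Z^*$, where

$$
Z=Z_-+Z_++Z_0=\begin{bmatrix}N_-&N_+\end{bmatrix}\begin{bmatrix}M_-&-U\\0&M_+\end{bmatrix}^{-1}\begin{bmatrix}N_-^T\\N_+^T\end{bmatrix}\in\mathcal M(2r).
$$

Since $Z^*$ is orthogonal to $\mathcal H_2$, equations (18), (20) and (21) prove (13).

*Step 5: the norm of $Z$.* By (15), $\Pi_\pm\succeq S_\pm XS_\pm$ and $U/2\succeq S_\pm\Delta S_\pm$. Parts (a) and (b) of Lemma 2 give

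$$
\|Z_\pm\|^2\le\rho(N_\pm,\Pi_\pm,U/2)=16\,\rho(E_\pm S_\pm,\Pi_\pm,U/2)\le16\rho_\pm .
$$

For the cross term, use the Cauchy–Schwarz inequality and the identity $\|V^*V\|_{\rm F}=\|VV^*\|_{\rm F}$:

$$
\|Z_0\|^2=\langle\hat u_-^*\hat u_-,\hat u_+^*\hat u_+\rangle\le\|\hat u_-\hat u_-^*\|\,\|\hat u_+\hat u_+^*\|=2\|Z_-\|\,\|Z_+\| .
$$

Consequently,

$$
\|Z\|\le\Big(1+\frac1{\sqrt2}\Big)\big(\|Z_-\|+\|Z_+\|\big)\le\Big(1+\frac1{\sqrt2}\Big)\,4\big(\sqrt{\rho_-}+\sqrt{\rho_+}\big)\le(8+4\sqrt2)\beta .\qquad\square
$$

Reading the multipliers of a Lyapunov inequality as second moments of a trajectory, as in Step 3, is a classical device [3,16]. What we need beyond it is the bound in Step 5 on the $L_2$ norm of the spectral density.

### 4.2 The error bound

**Theorem 4.** *Let $F\in\mathcal M(r)$. Algorithm 1 terminates and returns $H\in\mathcal{PH}(2r)$ with*

$$
\|H-F\|\le7\,d(F)
$$

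*and*

$$
\|G-H\|\le7\,\|G-F\|\qquad\text{for every }G\in\mathcal P .
$$

*In particular, $e^{\rm pH}_{2r}(G)\le7\,e_r(G)$ for every $G\in\mathcal P$ and every $r\ge1$.*

**Proof.** We may assume that $d:=d(F)>0$ and that $r$ is the minimal order of $F$. By (10), $\beta\ge d$ at every step. The algorithm therefore stops, at the latest when $\tau\le d^2/(40r)$.

At termination, the right side of (13) is at least $\frac{157}{80}\beta^2>0$, so $Z\ne0$. Since $7\cdot\frac{157}{80}>13.7>8+4\sqrt2$, Theorem 3 gives

$$
\Big\langle G-F,\frac Z{\|Z\|}\Big\rangle\ge\frac\beta7\qquad\text{for every }G\in\mathcal P. \tag{22}
$$

Hence $\beta\le7d$, and (10) gives $\|H-F\|\le7d$.

Let $G_\star$ be the point of $\mathcal P$ nearest to $F$. Since $\mathcal P$ is closed and convex,

$$
\|G'-G_\star\|^2\le\|G'-F\|^2-d^2\qquad\text{for all }G'\in\mathcal P .
$$

Apply this to $G$ and to $H$, and write $\varepsilon=\|G-F\|$. The triangle and Cauchy–Schwarz inequalities give

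$$
\|G-H\|\le\sqrt{\varepsilon^2-d^2}+\sqrt{48}\,d\le7\varepsilon .
$$

Taking the infimum over $F\in\mathcal M(r)$ proves the last assertion. $\square$

**Remark 2.** The full system enters Algorithm 1 only in Step 1. After that, evaluating $\varphi_\tau$ and its gradient requires the two $r\times r$ Lyapunov equations (7). Inexact minimization cannot destroy the structure, because Theorem 1 and (10) hold for every admissible pair. The model $H$ is not obtained by projecting $G$, and it need not interpolate $G$.

**Remark 3.** Every $\mathcal H_2$ error bound for unstructured reduction of a system in $\mathcal P$ now yields one for port-Hamiltonian reduction. Since $e_{2r}\le e_{2r}^{\rm pH}\le7e_r$, the two sequences have the same algebraic rates of decay.

The function $Z$ is also a direction in which $F$ moves closer to every passive system at once. This lets us lower the constant at the cost of more states.

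**Corollary 5.** *For all $G\in\mathcal P$, $r\ge1$ and $j\ge0$,*

$$
e^{\rm pH}_{2\cdot3^jr}(G)\le\Big(1+7\big(\tfrac{48}{49}\big)^{j/2}\Big)e_r(G).
$$

*Thus for each $\delta>0$ there is an integer $\nu$, depending on $\delta$ alone, such that $e^{\rm pH}_{\nu r}(G)\le(1+\delta)e_r(G)$.*

**Proof.** Start from any $F_0\in\mathcal M(r)$ and write $d_k=d(F_k)$. If $d_k=0$, put $F_{k+1}=F_k$. Otherwise take $Z$ from (22) for $F_k$ and put

$$
F_{k+1}=F_k+\frac{d_k}7\,\frac Z{\|Z\|}.
$$

Then $F_k\in\mathcal M(3^kr)$. Since $\beta\ge d_k$, inequality (22) gives

$$
\|G'-F_{k+1}\|^2\le\|G'-F_k\|^2-d_k^2/49\qquad\text{for every }G'\in\mathcal P .
$$

Choosing $G'$ nearest to $F_k$ shows that $d_{k+1}^2\le\frac{48}{49}d_k^2$. Choosing $G'=G$ shows that $\|G-F_j\|\le\|G-F_0\|$. Theorem 4 gives $H\in\mathcal{PH}(2\cdot3^jr)$ with $\|H-F_j\|\le7d_j$. The claim follows because $d_0\le\|G-F_0\|$. $\square$

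The resulting $\nu$ is a large power of $1/\delta$. Its significance is that it does not depend on $G$, $r$ or $m$.

### 4.3 Systems with feedthrough

Fix $D\in\mathbb R^{m\times m}$ with $D+D^T\succeq0$. Let $\mathcal P_D$ be the closed convex set of all $G\in\mathcal H_2$ with $D+D^T+G+G^*\succeq0$ almost everywhere. For rational $G\in\mathcal P_D$, a minimal realization of $D+G$ has a port-Hamiltonian form with feedthrough [6, Theorem 2.3].

**Theorem 6.** *For every $F\in\mathcal M(r)$ there is $K\in\mathcal M(r)$ such that $F+K\in\mathcal P_D$,*

$$
\|K\|\le7\operatorname{dist}(F,\mathcal P_D),
$$

*and $\|G-F-K\|\le7\|G-F\|$ for every $G\in\mathcal P_D$.*

**Proof.** Assume $F\notin\mathcal P_D$, take a minimal realization, and put $\Gamma=(D+D^T)^{1/2}$. Add the variables $T\in\mathbb R^{r\times r}$ and $L_\pm\in\mathbb R^{m\times r}$. Admissibility now means

$$
X\succ0,\qquad W=\begin{bmatrix}\Lambda_-&T&L_-^T\\T^T&\Lambda_+&L_+^T\\L_-&L_+&I\end{bmatrix}\succ0 .
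$$

Redefine

$$
E_\pm=B^TP_\pm-C+\Gamma L_\pm,\qquad \Delta=\tfrac12(\Lambda_-+\Lambda_+-T-T^T),\qquad Y=XA-\Lambda_-+T^T .
$$

Then $Y+Y^T=-2\Delta\prec0$. Define $K$, $\rho_\pm$ and $\beta$ from these matrices as before.

*Passivity.* Realize $D+F+K$ by

$$
\dot x=Ax+Bu,\qquad X\dot\xi=Y\xi+E_+^Tu,\qquad y=Cx+E_-\xi+Du .
$$

For $\eta=x-\xi$ we have

$$
X\dot\eta=XA\eta+(\Lambda_--T^T)\xi-E_-^Tu+(L_--L_+)^T\Gamma u .
$$

Substitution gives

$$
2u^Ty-\frac d{dt}\big(x^TP_-x+\eta^TX\eta\big)=\begin{bmatrix}\xi\\ \eta\\ \Gamma u\end{bmatrix}^TW\begin{bmatrix}\xi\\ \eta\\ \Gamma u\end{bmatrix}\ge0 .
$$

Thus $F+K\in\mathcal P_D$, and $\operatorname{dist}(F,\mathcal P_D)\le\|K\|\le\beta$.

*Existence of a minimizer.* We minimize $\rho_-+\rho_+-\tau(\log\det W+\log\det X)$. In the spectral norm, $W\succ0$ implies $\|L_\pm\|_2^2\le\|\Lambda_\pm\|_2$ and $\|T\|_2^2\le\|\Lambda_-\|_2\|\Lambda_+\|_2$. The right side of (14) gains a term of size $O(\|\Lambda_\pm\|_2^{1/2})$, which is absorbed by the left side. Step 1 of Theorem 3 therefore applies.

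*Stationarity.* Partition $\Sigma=\tau W^{-1}$ like $W$. Keep $N_\pm$ and $U$ from (15), and put $\Pi_-=\tilde X+\Sigma_{11}$ and $\Pi_+=\tilde X+\Sigma_{22}$. Variation of $P_\pm$ again gives (17). Variation of $T$ and $L_\pm$ gives

$$
\Sigma_{12}=\tilde X,\qquad \Sigma_{31}=\Gamma N_-,\qquad \Sigma_{32}=\Gamma N_+ .
$$

Scaling all variables corresponds to $dE_\pm=E_\pm+C$ and $dW=W-\operatorname{diag}(0,0,I)$. In place of (18), it gives

$$
\operatorname{tr}\big((N_-+N_+)C^T\big)+\tfrac12\operatorname{tr}\Sigma_{33}=-2\beta^2+\tfrac12(3r+m)\tau. \tag{23}
$$

*The lower bound.* Construct $u$ and $Z$ as before, so that (12) and (20) hold. We have

$$
0\prec\Sigma+\begin{bmatrix}I\\-I\\0\end{bmatrix}\tilde X\begin{bmatrix}I\\-I\\0\end{bmatrix}^T=\begin{bmatrix}\Pi_-&0&N_-^T\Gamma\\0&\Pi_+&N_+^T\Gamma\\ \Gamma N_-&\Gamma N_+&\Sigma_{33}\end{bmatrix}.
$$

A Schur complement yields

$$
\Sigma_{33}\succeq\sum_\pm\Gamma N_\pm\Pi_\pm^{-1}N_\pm^T\Gamma=\int_{\mathbb R}\Gamma uu^T\Gamma\,dt .
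$$

For $G\in\mathcal P_D$, the integral in (21) is therefore at least $-\frac12\operatorname{tr}\Sigma_{33}$. Together with (20) and (23), this gives

$$
\langle G-F,Z\rangle\ge2\beta^2-\tfrac12(3r+m)\tau .
$$

Choose $\tau$ with $(3r+m)\tau\le\frac3{40}\operatorname{dist}(F,\mathcal P_D)^2$. Then (22) holds on $\mathcal P_D$, and the proof of Theorem 4 applies unchanged. $\square$

## 5. Examples

Two explicit families show that the added states are needed by every method.

**Theorem 7.** *Let $\kappa>0$ be arbitrary.*

*(a) For each $r\ge1$ there is $G\in\mathcal{PH}(2r)$ with $2r$ ports such that $e^{\rm pH}_{2r-1}(G)>\kappa\,e_r(G)$.*

*(b) For each $r\ge2$ there is $G\in\mathcal{PH}(2r)$ with one port such that $e^{\rm pH}_{2r-2}(G)>\kappa\,e_r(G)$.*

### 5.1 A multiport with weak one-way coupling

For $0<\theta<1$, take

$$
A=-I_r,\qquad B=\begin{bmatrix}I_r&0\end{bmatrix},\qquad C=\begin{bmatrix}I_r\\ \theta I_r\end{bmatrix},\qquad F_\theta(s)=\frac{CB}{s+1}.
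$$

The pair $P_\pm=(1\pm\theta)I$ is admissible, with $X=2\theta I$ and $Y=-2I$. Formula (4) gives

$$
K_\theta(s)=\frac{\theta^2}{2(\theta s+1)}\begin{bmatrix}-I&I\\-I&I\end{bmatrix},\qquad \|K_\theta\|^2=\frac{r\theta^3}2 .
$$

By Theorem 1, $G_\theta=F_\theta+K_\theta$ lies in $\mathcal{PH}(2r)$. Moreover, $e_r(G_\theta)\le\sqrt{r/2}\,\theta^{3/2}$.

**Proof of Theorem 7(a).** Let $H(s)=\hat C(sI-\hat A)^{-1}\hat B$ be an asymptotically stable port-Hamiltonian system of order $k$, and put $\varepsilon=\|H-F_\theta\|$. The matrix

$$
\begin{bmatrix}B\hat C(I-\hat A)^{-1}\\ \hat C\end{bmatrix}\begin{bmatrix}(I-\hat A)^{-1}\hat BB^T&\hat B\end{bmatrix}
=\begin{bmatrix}-BH'(1)B^T&BH(1)\\H(1)B^T&\hat C\hat B\end{bmatrix}
$$

has rank at most $k$. The values $H(1)$ and $H'(1)$ differ from those of $F_\theta$ by at most $\varepsilon$. Since $BC=BB^T=I$, we have, in the spectral norm and with absolute constants,

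$$
-BH'(1)B^T=\tfrac14I+O(\varepsilon),\qquad BH(1)=\tfrac12B+O(\varepsilon),\qquad H(1)B^T=\tfrac12C+O(\varepsilon).
$$

For small $\varepsilon$, the leading block is invertible and its Schur complement is

$$
\Omega=\hat C\hat B-CB+O(\varepsilon).
$$

The matrix $\hat C\hat B=\hat B^TQ\hat B$ is symmetric, while all $2r$ singular values of $CB-(CB)^T$ equal $\theta$. Hence there is an absolute constant $c>0$ such that $\Omega-\Omega^T$ is invertible whenever $\varepsilon\le c\theta$. In that case $\operatorname{rank}\Omega\ge r$, and so $k\ge2r$.

It follows that

$$
e^{\rm pH}_{2r-1}(G_\theta)\ge c\theta-\sqrt{r/2}\,\theta^{3/2}.
$$

This exceeds $\kappa\,e_r(G_\theta)$ for small $\theta$. $\square$

### 5.2 A one-port with narrow passivity violations

Let $r\ge2$. Choose an even or odd real polynomial $p$ of degree $r-1$ with simple real zeros $\omega_1,\dots,\omega_{r-1}$, and put $q(s)=(s+1)^r$. For $h\ge0$, partial fractions give $F_h=n_h/q\in\mathcal M(r)$ with

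$$
2\operatorname{Re}F_h(i\omega)=\frac{p(\omega)^2-h}{(1+\omega^2)^r}. \tag{24}
$$

The numerator $n_h$ is affine in $h$. Also $n_0(-1)\ne0$, because $p(i)\ne0$.

As $h\to0$, the function (24) is negative only on $r-1$ intervals of length $O(h^{1/2})$, and there its magnitude is at most $h$. By (3), $d(F_h)=O(h^{5/4})$. Theorem 4 supplies $G_h\in\mathcal{PH}(2r)$ with

$$
e_r(G_h)\le\|G_h-F_h\|=O(h^{5/4}).
$$

**Proof of Theorem 7(b).** Suppose that $e^{\rm pH}_{2r-2}(G_h)\le\kappa\,e_r(G_h)$ for all small $h>0$. Then there are $H_h\in\mathcal{PH}(2r-2)$ with $\|H_h-F_h\|=O(h^{5/4})$.

Write $H_h=a_h/b_h$ in lowest terms, with the coefficient vector of $b_h$ of unit length. Along a sequence $h\to0$, the denominators converge to a polynomial $b\ne0$ of degree at most $2r-2$. The polynomials

$$
w_h=\frac{a_hq-n_hb_h}h=b_hq\,\frac{H_h-F_h}h
$$

have bounded degree and tend to zero at each point of the open right half-plane. Their coefficients therefore tend to zero.

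Passivity of $H_h$ and (24) give

$$
\frac{|H_h(i\omega_j)-F_h(i\omega_j)|}h\ge\frac1{2(1+\omega_j^2)^r}.
$$

Since $w_h(i\omega_j)\to0$, we conclude that $b(i\omega_j)=0$ for every $j$.

Next, $n_hb_h+hw_h$ is divisible by $q$, and so is its limit $n_0b$. Since $n_0(-1)\ne0$, the polynomial $b$ has a zero of multiplicity at least $r$ at $-1$. Thus $b$ has at least $2r-1$ zeros, which is a contradiction. $\square$

The same proofs show that no passivation method that keeps the order of $F$ can always stay within a constant factor of $d(F)$, even if it may move the poles.

## 6. Conclusions

Port-Hamiltonian models of order $2r$ approximate any asymptotically stable linear port-Hamiltonian system within $7$ times the best unstructured $\mathcal H_2$ error of order $r$. For a bound valid for every number of ports, $2r$ is the least possible order. The structured model is obtained from an unstructured one by convex minimization whose size does not depend on the full system.

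We have not determined the best constant, solved the optimal port-Hamiltonian problem exactly at a prescribed order, or tested the algorithm numerically. It would also be useful to know whether a comparable bound holds when prescribed tangential interpolation conditions must be met exactly, as in [11] and [15].
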